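# Ask the decoder first: a short proof of the impossibility theorem for feature visualization

Claude

*Autonomous unpublished manuscript*

## Abstract

What do the most and least activating inputs of a unit reveal about its other responses? Geirhos et al. (2024) showed that, in the worst case, they support no better prediction than a constant guess, even if the unit is known to be a neural network, piecewise affine or monotone. We give a simpler proof. It asks one yes-or-no question about the prediction and refutes either answer with a two-neuron network. The proof uses no lemmas or outside theorems, works in every input dimension, and gives both main theorems of that paper at once. It also raises the constant for convex functions from 1/4 to the optimal 1/2.

## 1. Introduction

Feature visualization describes a unit of a neural network by the inputs that drive it to its extremes (Erhan et al., 2009; Olah et al., 2017). Geirhos et al. (2024) proved two main theorems about the limits of such a description. Their Theorem 1 says that no decoder of the visualization can guarantee an error below half the unit's range. Their Theorem 2 says that no decoder can always tell which half of the range an activation lies in.

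Their proof fixes two functions with the same visualization and argues that a decoder cannot fit both. This takes a lemma for each theorem, a second pair of functions for the convex class, mirrored cases, and outside results on network representation and risk minimization. It is written for one input dimension, with higher dimensions left to a remark. We address two questions:

1. **Why does every decoder fail?** If it predicts a high activation somewhere on the way to the maximizer, it is wrong about a unit that is still silent there. If it never does, it is wrong about a unit that rises steadily. This proves both theorems (Section 2).
2. **Does it matter how ties are broken?** The original proof and ours both use functions with many minimizers. The same two cases also give counterexamples that introduce no new ties (Section 3). This addition is not needed for the first answer.

## 2. Decoder perspective: Why does every decoder fail?

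**Notation and definitions.** We work in the setting of Geirhos et al. Let $\mathcal I=[0,1]^d$ with $d\ge1$. Let $\mathcal F$ be the set of all functions $\mathcal I\to[0,1]$, and let $\|\cdot\|_\infty$ be the supremum norm. Besides $\mathcal F$ itself, there are five classes:

- $\mathcal F_{\rm NN}$: functions computed by a network of affine maps and scalar activations, such as $\operatorname{ReLU}(u)=\max\{u,0\}$.
- $\mathcal F_{\rm ERM}$: networks that minimize the risk $\mathbb E\,\ell(f(X),Y)$ over $\mathcal F$ for some distribution of $(X,Y)$ on $\mathcal I\times[0,1]$. Here $\ell$ is a Bregman loss, so it is nonnegative and vanishes exactly when its arguments agree.
- $\mathcal F_{\rm PAff}$: piecewise affine functions.
- $\mathcal F_{\rm Mono}$: functions that are nondecreasing in every coordinate or nonincreasing in every coordinate.
- $\mathcal F_{\rm Convx}$: convex functions.

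A function $f$ has *visualization* $v=(a,b,f_{\min},f_{\max})$ if it attains its minimum $f_{\min}$ at $a$ and its maximum $f_{\max}$ at $b$. Other extremizers may exist. This is also the sense in which the original proof establishes $\Phi_{\min\max}(f')=\Phi_{\min\max}(f)$, since its counterexamples are constant on intervals at their extreme values.

A *decoder* $D$ is any map from visualizations to $\mathcal F$. We write $\Delta=f_{\max}-f_{\min}$ for the range and $m=(f_{\min}+f_{\max})/2$ for its midpoint.

### 2.1. Main theoretical result

The constant prediction $m$ has error at most $\Delta/2$. No decoder can guarantee less, whichever visualization it is shown.

**Theorem 1.** *Let $\mathcal G\in\{\mathcal F,\mathcal F_{\rm NN},\mathcal F_{\rm ERM},\mathcal F_{\rm PAff},\mathcal F_{\rm Mono},\mathcal F_{\rm Convx}\}$, let $f\in\mathcal G$ have visualization $v$, and let $g=D(v)$ for any decoder $D$. Then some $f'\in\mathcal G$ with the same visualization $v$ satisfies both*

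$$\|f'-g\|_\infty\ \ge\ \frac{f_{\max}-f_{\min}}2 \tag{1}$$

*and*

$$\|\mathbf 1_{f'>m}-\mathbf 1_{g>m}\|_\infty\ \ge\ \mathbf 1_{f_{\max}\ne f_{\min}}. \tag{2}$$

Inequality (1) for the first five classes is Theorem 1 of Geirhos et al., and (2) is their Theorem 2. For convex functions, (1) improves the bound $\Delta/4$ of their Theorem 3. So **knowing that a unit is convex does not reduce the worst-case error.**

The idea is to look at the prediction before choosing the counterexample. Walk along the segment from $a$ towards $b$, and ask whether $g$ exceeds $m$ before $b$ is reached. If it does so at a point $z$, take a ramp that only starts rising at $z$. If it never does, take the ramp that starts rising at $a$. Appendix B.1 gives the full proof, and Table 1 lists what it saves.

**Table 1: Proof overview.** Ingredients used to prove (1) and (2).

| | Geirhos et al. (2024) | Appendix B.1 |
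|---|---|---|
| Helper lemmas | two | none |
| Counterexamples | two pairs defined by cases, and their mirror images | one formula |
| Membership in $\mathcal F_{\rm NN}$ | representation theorem (Arora et al., 2018) | visible in the formula |
| Membership in $\mathcal F_{\rm ERM}$ | optimality of conditional means (Banerjee et al., 2005) | zero loss |
| Input dimension | $d=1$, with a remark on $d>1$ | every $d$ |
| Convex constant in (1) | $1/4$ | $1/2$ |

## 3. Visualization perspective: Does it matter how ties are broken?

A ramp has many minimizers, so an optimizer run on it might report a point other than $a$. The next result gives counterexamples that avoid this objection.

**Theorem 2.** *The function $f'$ in Theorem 1 can be chosen as follows.*

*(a) If $f$ is continuous, then $f'$ can be chosen to rank all inputs as $f$ does: $f'(x)<f'(y)$ if and only if $f(x)<f(y)$.*

*(b) Suppose that $f$ has a unique minimizer and a unique maximizer, or that $f$ is nonconstant and $\mathcal G\in\{\mathcal F,\mathcal F_{\rm NN},\mathcal F_{\rm ERM},\mathcal F_{\rm PAff}\}$. Then $f'$ can be chosen with $a$ as its only minimizer and $b$ as its only maximizer.*

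By (a), a user studying a continuous unit gains nothing in the worst case from seeing every input sorted by activation.

By (b), Theorem 1 holds for the first four classes under every tie-breaking rule. For monotone and convex functions, it holds whenever $f$ has unique extremizers. By (a), it also holds whenever $f$ is continuous and the rule depends only on the sets of extremizers. These two classes do need some convention, because a contrived rule makes the statement false (Appendix B.3).

## 4. Conclusion

1. **Both impossibility theorems follow from one case distinction.** Choosing the counterexample after inspecting the prediction handles all six classes in every dimension, with the optimal constant.
2. **The failure is not caused by ties.** It persists when the extremizers are unique and, for continuous units, when the entire ranking of inputs is known.

# Appendix

## A. Literature

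### A.1. Relationship to the original proof

The closest work is Appendix B of Geirhos et al. (2024), and we know of no later proof of their theorems. The framework and the use of ramps are theirs. In one dimension, their convex pair consists of our ramps starting at $a$ and at $(a+b)/2$.

Writing a ramp with two ReLUs and using noiseless labels are routine savings that would also shorten their argument. The main change is to drop the comparison of two fixed functions. The triangle inequality gives the constant $1/2$ only from a pair at distance $\Delta$. For $d=1$, $a=0$ and $b=1$, no two continuous convex functions with the same visualization are that far apart. Letting the prediction determine where the ramp starts removes both helper lemmas and the separate convex construction.

### A.2. Related ideas

Lower bounds from indistinguishable "fooling functions" are standard in information-based complexity (Traub et al., 1988; Krieg & Ullrich, 2026). Hinrichs et al. (2010) use them for monotone and convex functions on the cube, and Bilodeau et al. (2024) use indistinguishable models for feature attribution.

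Our two cases rest on the same fact as the textbook example $t^n$ on $[0,1]$: continuous functions pinned to $1$ at one point can tend to $0$ at the others, but not uniformly. This is also behind a standard example in metric fixed point theory (see Goebel & Kirk, 1990). Theorem 2(a) adds the familiar observation that increasing transformations preserve rankings.

## B. Proofs and theory details

### B.1. Proof of Theorem 1

If $f$ is constant, take $f'=f$. Otherwise $a\ne b$. Fix a coordinate $j$ with $a_j\ne b_j$, choosing one with $b_j\in\{0,1\}$ if possible. For each point $z$ of the segment $S=\{(1-t)a+tb:0\le t<1\}$, define

$$r_z(x)=f_{\min}+\Delta\cdot\operatorname{clip}\!\left(\frac{x_j-z_j}{b_j-z_j}\right),\qquad \operatorname{clip}(u)=\operatorname{ReLU}(u)-\operatorname{ReLU}(u-1).$$

The fraction is $1$ at $b$, is $0$ at $z$, and is $-t/(1-t)\le0$ at $a$. Hence $r_z$ has visualization $v$, and $r_z(z)=f_{\min}$.

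- **If $g(z)>m$ for some $z\in S$,** take $f'=r_z$. Since $f'(z)=m-\Delta/2$, the point $z$ gives (1) and (2).
- **If $g\le m$ on $S$,** take $f'=r_a$. Along $S$ we have $f'=f_{\min}+t\Delta$. Letting $t\to1$ gives (1), and any $t>1/2$ gives (2).

It remains to check that $r_z\in\mathcal G$. As written, it is a two-neuron network and a monotone, piecewise affine function of a single coordinate. It has zero risk when $X$ is uniform and $Y=r_z(X)$, so it lies in $\mathcal F_{\rm ERM}$.

If $f$ is convex, the segment cannot be extended past $b$ within the cube, since $f$ would exceed $f_{\max}$ there. So the choice $b_j\in\{0,1\}$ was possible. The fraction is then at most $1$ on $\mathcal I$, the second ReLU vanishes, and $r_z$ is convex. ∎

### B.2. Proof of Theorem 2

**(a)** We may assume that $f$ is nonconstant. If $g\le m$ wherever $f<f_{\max}$, take $f'=f$. By the intermediate value theorem, $f$ takes every value in $(m,f_{\max})$, which gives (1) and (2).

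Otherwise, some $z$ has $f(z)<f_{\max}$ and $g(z)>m$. For $0<\varepsilon<1$, let $f'=\varphi\circ f$, where

$$\varphi(u)=\max\Big\{f_{\min}+\varepsilon(u-f_{\min}),\ \ f_{\max}-\frac{f_{\max}-u}{\varepsilon}\Big\}.$$

The map $\varphi$ is strictly increasing and convex, and it fixes $f_{\min}$ and $f_{\max}$. So $f'$ has the visualization and ranking of $f$, and it is monotone or convex whenever $f$ is. Since $\max\{p,q\}=p+\operatorname{ReLU}(q-p)$, it is also a network or piecewise affine whenever $f$ is. The labels $Y=f'(X)$ handle $\mathcal F_{\rm ERM}$ as before.

As $\varepsilon\to0$ we have $f'(z)\to f_{\min}$, while $g(z)-f_{\min}>\Delta/2$. For small $\varepsilon$, the point $z$ therefore gives (1) and (2).

**(b)** By (a), it suffices to find a continuous $h\in\mathcal G$ with visualization $v$ and unique extremizers. Take

$$h(x)=f_{\min}+\Delta\cdot\max\Big\{1-\frac{\|x-b\|_1}{\|a-b\|_1},\ \ \frac{\|x-a\|_1}{2d}\Big\}.$$

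The first entry is at most $1$, equals $1$ only at $b$, and vanishes at $a$. The second lies in $[0,1/2]$ and vanishes only at $a$. So $h$ has visualization $v$ and no other extremizers. It is built from affine maps, absolute values and a maximum, so it is a piecewise affine ReLU network. With the labels $Y=h(X)$, this covers the first four classes.

For the remaining two classes, $f$ has unique extremizers by assumption.

- If $f$ is convex, it attains its maximum at a vertex of the cube, so $b$ is a vertex. Then $\|x-b\|_1$ is affine on $\mathcal I$, and $h$ is convex.
- If $f$ is monotone, then $a$ and $b$ are $(0,\dots,0)$ and $(1,\dots,1)$ in some order. Then $h(x)=f_{\min}+\Delta\|x-a\|_1/d$, which is monotone. ∎

### B.3. Why is some convention on ties needed?

Let $d=2$ and $f(x)=x_1$, which is both monotone and convex. Every monotone or convex function on the square has a vertex among its maximizers. Consider a rule that reports the maximizer $(1,1/2)$ for $f$ and a vertex for every other function in these classes. Its output identifies $f$ within either class, so a decoder can recover $f$ exactly. Thus the statement cannot hold for these two classes under completely arbitrary tie-breaking.

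## C. Limitations

1. Like the original theorems, ours concern the worst case in the supremum norm. The errors may occur on a small set of inputs, and we make no claim about average error.
2. Our ramps can be arbitrarily steep. We do not revisit the separate results of Geirhos et al. for Lipschitz and affine functions.
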